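# Lipschitz analysis of fidelity measurements and the cost of convexity in generalized phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balan and Dock showed that for $r>1$ the magnitude map $\alpha_j(z)=(\operatorname{tr}z^*A_jz)^{1/2}$ of a matrix frame is never lower Lipschitz on $\mathbb C^{n\times r}/U(r)$ for the Bures–Wasserstein distance. We ask what happens if the square root is taken before the trace, so that the measurements become quantum fidelities. We show that stability returns, and we determine its cost up to an absolute constant. For $O(nr)$ random frame elements of rank $O(r)$, the fidelity map is globally bi-Lipschitz with distortion $O(r)$, independently of $n$. Conversely, every $U(r)$-invariant map with convex coordinates has distortion at least $r/\sqrt8$, however many coordinates it has. The distortion, the number of measurements and their rank are therefore simultaneously of optimal order. Differences of fidelities, which need not be convex, come arbitrarily close to the least possible distortion $\sqrt2$.

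## 1. Introduction

Fix integers $n\ge r\ge1$. Spaces of complex matrices carry the real inner product $\langle z,w\rangle=\Re\operatorname{tr}(z^*w)$. We write $\|z\|_p$ for the Schatten norms, $|z|=(z^*z)^{1/2}$, and $\operatorname{Sym}(\mathbb C^n)$ for the Hermitian matrices. In generalized phase retrieval one recovers $z\in\mathbb C^{n\times r}$ up to right multiplication by a unitary matrix. The quotient metric is the Bures–Wasserstein distance

$$D(x,y)=\min_{U\in U(r)}\|x-yU\|_2=\big(\|x\|_2^2+\|y\|_2^2-2\|x^*y\|_1\big)^{1/2}.$$

The squared Lipschitz bounds and the distortion of a $U(r)$-invariant map $\Phi:\mathbb C^{n\times r}\to\mathbb R^m$ are

$$A_\Phi=\inf_{D(x,y)>0}\frac{\|\Phi(x)-\Phi(y)\|_2^2}{D(x,y)^2},\qquad B_\Phi=\sup_{D(x,y)>0}\frac{\|\Phi(x)-\Phi(y)\|_2^2}{D(x,y)^2},\qquad \kappa(\Phi)=\sqrt{\frac{B_\Phi}{A_\Phi}}.$$

We set $\kappa(\Phi)=\infty$ unless $0<A_\Phi\le B_\Phi<\infty$. A frame of positive semidefinite $n\times n$ matrices $A_1,\dots,A_m$ has the two analysis maps

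$$\beta_j(z)=\operatorname{tr}(z^*A_jz),\qquad \alpha_j(z)=\big(\operatorname{tr}z^*A_jz\big)^{1/2},$$

of which only $\alpha$ scales like $D$. For $r=1$, an injective $\alpha$ is bi-Lipschitz [6], and the infimum of its distortion is bounded independently of $n$ [23]. Balan and Dock [4] proved that this breaks down in higher rank: if $r>1$, then $A_\alpha=0$ for every frame.

The classical magnitude map has a second extension to matrices. Exchanging the trace and the square root gives

$$\gamma_j(z)=\operatorname{tr}\big((z^*A_jz)^{1/2}\big)=\|A_j^{1/2}z\|_1,\qquad j=1,\dots,m. \tag{1.1}$$

We call $\gamma$ the *fidelity map*. It equals $\alpha$ when $r=1$. Like $\alpha$, it has convex coordinates, the property on which relaxations such as anchored regression [3] depend. We ask whether $\gamma$ recovers the stability that $\alpha$ loses, how small its distortion can be, and whether any other convex replacement for $\alpha$ does better.

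The nearest earlier work concerns max filtering [9]. When every $A_j$ has rank at most $r$, which is automatic if $n=r$, the map $\gamma$ is a max filter bank for the action of $U(r)$. For finite groups, injective max filter banks are bi-Lipschitz [5], and distortion estimates are given in [9, 15]. Mixon and Packer [14] found the optimal distortion for reflection groups, which can grow linearly with the dimension. For compact groups, Qaddura [18] obtained local lower bounds at orbits of maximal dimension. Here these are the matrices of full rank, so the drops in rank that defeat $\alpha$ are not covered.

Without convexity, the map $z\mapsto(zz^*)^{1/2}$ has distortion $\sqrt2$, which is optimal for $n\ge2$; see [1, 4, 7, 8, 12]. Cahill, Iverson, Mixon and Willey [10] showed for three families of finite groups that linear images of max filter banks approach the optimal distortion, and they asked about other groups. Sun and Xu [20] studied optimal condition numbers for $\beta$, which is linear in $zz^*$. We know of no earlier estimate of the distortion of $\gamma$, or of general convex invariant maps, for $r>1$.

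Our results are the following.

- In Section 2, Proposition 2.2 shows that the nuclear norm in (1.1) is the only Schatten norm that can give stability. Proposition 2.4 limits how strongly any invariant seminorm can respond to a new singular value.
- In Section 3, Proposition 3.2 writes an increment of $\gamma$ as a linear function of the increment of $(zz^*)^{1/2}$ plus a remainder, with estimates that do not deteriorate near a drop in rank. Theorem 3.3 is a Gaussian deviation inequality that is uniform over a Stiefel manifold.
- In Section 4, Theorem 4.1 proves $\kappa(\Phi)\ge r/\sqrt8$ for every invariant $\Phi$ with convex coordinates. Theorem 4.2 proves $\kappa(\gamma)=O(r)$ for $O(nr)$ Wishart matrices of rank $O(r)$. Theorem 4.4 shows that subtracting one fidelity from the others can bring the distortion arbitrarily close to $\sqrt2$.

These results can be read in terms of mixed quantum states. If $\rho=zz^*$ and $A_j$ have unit trace, then $\gamma_j(z)=\|A_j^{1/2}\rho^{1/2}\|_1$ is their root fidelity [21]. By [4], square roots of expectation values of finitely many fixed positive observables cannot determine all mixed states with a Bures error proportional to the error in the data. Fidelities with $O(nr)$ fixed reference states can. A fidelity is not in general the expectation of an observable, and we make no claim about the number of copies needed to estimate it.

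Throughout, Lipschitz constants on matrix spaces refer to $\|\cdot\|_2$. A *standard Gaussian* matrix has independent circular complex Gaussian entries with $\mathbb E|g|^2=1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Distances and convex analysis maps

Put $\theta(z)=(zz^*)^{1/2}$. We use the comparison

$$D(x,y)\le\|\theta(x)-\theta(y)\|_2\le\sqrt2\,D(x,y) \tag{2.1}$$

from [4, Theorem 2.7]. Its second half goes back to [1]. Note also that $\|Gz\|_1=\|G\theta(z)\|_1$ for every matrix $G$ with $n$ columns.

**Definition 2.1.** A *convex analysis map* is a $U(r)$-invariant map $\Phi:\mathbb C^{n\times r}\to\mathbb R^m$ whose coordinates are convex functions.

Examples are max filter banks and the maps $\gamma^{(p)}_j(z)=\|A_j^{1/2}z\|_p$, which include $\alpha=\gamma^{(2)}$ and $\gamma=\gamma^{(1)}$. We first record some necessary conditions for stability. The case $p=2$ of (i) is the result of [4] quoted above.

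**Proposition 2.2.** *Let $r\ge2$.*

1. *(i) If $1<p\le\infty$, then $A_{\gamma^{(p)}}=0$ for every frame.*
2. *(ii) If every $A_j$ has rank less than $r$, then $A_\gamma=0$.*
3. *(iii) If $\Phi$ is any invariant map with $\kappa(\Phi)<\infty$, then $m\ge2nr-r^2$.*

*Proof.* See A.1.

In (i) and (ii), the measurements fail to respond to first order when a small column is appended to a generic matrix of lower rank. The next definition measures this response.

**Definition 2.3.** Let $\phi$ be a $U(r)$-invariant seminorm on $\mathbb C^{n\times r}$, and let $1\le s<r$. For $z\in\mathbb C^{n\times s}$ and $w\in\mathbb C^{n\times(r-s)}$, set

$$\phi_z(w)=\lim_{t\downarrow0}\frac{\phi([z\,|\,tw])-\phi([z\,|\,0])}{t},\qquad \tau_\phi(z)=\max_{\|w\|_2=1}\phi_z(w).$$

Invariance converts a corner in the new columns into curvature in the old ones, and homogeneity limits the average curvature. This gives the following inequality.

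**Proposition 2.4.** *If $z\in\mathbb C^{n\times s}$ is standard Gaussian, then every $U(r)$-invariant seminorm $\phi$ satisfies*

$$s^2\,\mathbb E\,\tau_\phi(z)^2\le\mathbb E\,\phi([z\,|\,0])^2. \tag{2.2}$$

*Proof.* See A.2.

**Remark 2.5.** For $n=r$ and $\phi=\|\cdot\|_1$, the left side of (2.2) is $s^2(r-s)$ and the right side is at most $s^2r$. So $s^2$ is the best coefficient that depends only on $s$.

## 3. Geometry of the weighted polar factor

The gradient of the nuclear norm at an injective matrix is its polar factor. We need to control the polar factor of $XS$ when $X$ is well conditioned and $S$ is arbitrarily ill conditioned.

**Definition 3.1.** For an injective $X\in\mathbb C^{k\times q}$ and a positive definite $S\in\operatorname{Sym}(\mathbb C^q)$, set

$$U_S(X)=XS\,|XS|^{-1},\qquad E_S(X)=X-U_S(X),\qquad R_S(X)=E_S(X)^*E_S(X).$$

For any $X\in\mathbb C^{k\times q}$, set $h(X)=\big\||X|-I\big\|_\infty$, and let $\Omega_\delta=\{X:h(X)\le\delta\}$.

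The function $h$ is 1-Lipschitz by Weyl's inequality. For $O\in U(q)$, uniqueness of the polar decomposition gives

$$R_{OSO^*}(X)=O\,R_S(XO)\,O^*,\qquad h(XO)=h(X). \tag{3.1}$$

**Proposition 3.2.** *Let $S,S_0,S_1$ be positive definite.*

1. *(i) Let $X$ be injective, $W=S_1-S_0$ and $S_t=S_0+tW$. Then*
$$\|XS_1\|_1-\|XS_0\|_1=\operatorname{tr}W+\tfrac12\langle X^*X-I,W\rangle-\tfrac12\int_0^1\langle R_{S_t}(X),W\rangle\,dt. \tag{3.2}$$
2. *(ii) On $\Omega_{1/2}$, the maps $U_S$, $E_S$ and $R_S$ are Lipschitz with constants $3$, $4$ and $20$.*
3. *(iii) If $k>q$ and $\sqrt k\,X$ is standard Gaussian, then $\mathbb E\,R_S(X)\preceq(2q/k)I$.*
4. *(iv) If $k\ge5q$, there is a set $\mathcal N$ of at most $(qk)^q$ positive diagonal matrices with the following property. For every positive diagonal $\Sigma$ with nonincreasing diagonal, some $\Sigma'\in\mathcal N$ satisfies*
$$\|R_\Sigma(X)-R_{\Sigma'}(X)\|_2\le20\sqrt q/k\qquad\text{for all }X\in\Omega_{1/4}.$$

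*Proof.* See B.1.

The bound on $U_S$ in (ii) is a form of Li's relative perturbation bound [13]. We include its short proof.

The ranges of two signals lie in a common subspace of dimension at most $2r$. The next theorem treats all such subspaces at once without a logarithmic loss. Write $\operatorname{St}(n,q)=\{V\in\mathbb C^{n\times q}:V^*V=I\}$.

**Theorem 3.3.** *Let $G\in\mathbb C^{M\times n}$ be standard Gaussian, and let $\Psi:\mathbb C^{M\times q}\to\mathbb R$ be 1-Lipschitz. For every $u\ge0$, with probability at least $1-4e^{-u^2}$,*

$$\sup_{V\in\operatorname{St}(n,q)}\big|\Psi(GV)-\mathbb E\Psi(GV)\big|\le C\big(\sqrt{nq}+u\big).$$

*Proof.* See B.2.

For $q=1$, the argument is the one used for Dvoretzky's theorem by Schechtman [19] and, for phase-invariant functions, in [2]. Our functions are not invariant under a change of basis in the range of $V$. We realize such a change as the holonomy of a short loop, in the spirit of [16].

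## 4. Optimal Lipschitz bounds

We begin with the obstruction.

**Theorem 4.1.** *For every convex analysis map $\Phi$ and every integer $1\le s<r$,*

$$\kappa(\Phi)^2\ge\frac{s(r-s)(2n-r-s)}{n}. \tag{4.1}$$

*In particular, $\kappa(\Phi)\ge r/\sqrt8$ for all $n\ge r\ge1$ and all $m$.*

*Proof.* See C.1.

Random fidelities meet this bound up to an absolute constant.

**Theorem 4.2.** *There are absolute constants $K\in\mathbb N$ and $K'$ with the following property. Let $k=Kr$ and $m\ge K'nr$. Let $A_j=G_j^*G_j$, where $\sqrt k\,G_1,\dots,\sqrt k\,G_m\in\mathbb C^{k\times n}$ are independent standard Gaussian matrices. With probability at least $1-e^{-m/(2K)}$, all $x,y\in\mathbb C^{n\times r}$ satisfy*

$$\frac1{200}\sqrt{\frac mk}\;\|\theta(x)-\theta(y)\|_2\le\|\gamma(x)-\gamma(y)\|_2\le2\sqrt{mr}\;D(x,y). \tag{4.2}$$

*In particular, $\kappa(\gamma)\le400\sqrt K\,r$.*

*Proof.* See C.2.

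**Corollary 4.3.** *For all $n\ge r\ge1$,*

$$\frac r{\sqrt8}\ \le\ \inf_{\text{convex analysis maps }\Phi}\kappa(\Phi)\ \le\ \inf_{\text{frames}}\kappa(\gamma)\ \le\ Cr.$$

*In particular, the optimal distortion of max filter banks on $\mathbb C^{n\times n}/U(n)$ is of order $n$.*

*Proof.* Combine Theorems 4.1 and 4.2. For $n=r$ we have $\gamma_j(z)=\max_{U\in U(n)}\langle A_j^{1/2},zU\rangle$, which is a max filter. ∎

By Proposition 2.2, the number and the rank of the frame elements in Theorem 4.2 are also of optimal order.

The last theorem shows that the factor $r$ is a cost of convexity. It also turns the bounds for $\beta$ computed in [4] into bounds for fidelities. For $H_1,\dots,H_m\in\operatorname{Sym}(\mathbb C^n)$, let $a_0$ and $b_0$ be the optimal constants in

$$a_0\|W\|_2^2\le\sum_j\langle H_j,W\rangle^2\le b_0\|W\|_2^2,$$

where $W$ ranges over differences of positive semidefinite matrices of rank at most $r$. By [4, Proposition 4.1], $a_0>0$ for every generalized phase retrievable frame.

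**Theorem 4.4.** *Let $t>0$ satisfy $4t\max_j\|H_j\|_\infty\le1$. Put $A_j=I+2tH_j$ for $j\le m$ and $A_{m+1}=I$, and define*

$$\Lambda_t(z)=\frac1t\big(\gamma_j(z)-\gamma_{m+1}(z)\big)_{j=1}^m,\qquad \eta=32t\Big(\sum_j\|H_j\|_2^4\Big)^{1/2}.$$

1. *(i) Whenever $D(x,y)>0$,*
$$\sqrt{a_0}-\eta\ \le\ \frac{\|\Lambda_t(x)-\Lambda_t(y)\|_2}{\|\theta(x)-\theta(y)\|_2}\ \le\ \sqrt{b_0}+\eta.$$
2. *(ii) For every $\varepsilon\in(0,1)$, one can choose $m\le C\varepsilon^{-2}nr$, the matrices $H_j$ and $t$ so that $\kappa(\Lambda_t)\le\sqrt2+\varepsilon$.*

*Proof.* See C.3.

**Remark 4.5.** For $n\ge2$, the quotient contains an isometric copy of $\mathbb R^2/\{\pm I\}$, whose Euclidean distortion is $\sqrt2$ [8]. So the constant in (ii) cannot be lowered. For $n=r$, the theorem answers [10, Problem 6(a)] affirmatively for the action of $U(n)$ on $\mathbb C^{n\times n}$.

## 5. Conclusion

The instability of $\alpha$ for mixed states comes from its use of the Frobenius norm. Replacing that norm by the nuclear norm restores global Lipschitz stability with $O(nr)$ measurements. One difference from the classical case remains: the best distortion of a convex analysis map grows linearly with $r$, whereas the best distortion of an arbitrary invariant map is $\sqrt2$.

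We have not determined the sharp constant in Corollary 4.3. Our proof of Theorem 4.2 also uses frame elements of rank up to $Kr$ with $K$ large. When $n>r$, we do not know whether rank exactly $r$ suffices for distortion $O(r)$.

## Appendix A. Proofs for Section 2

### A.1. Proof of Proposition 2.2

Discard any $A_j$ that is zero.

(i) Choose a unit vector $u$ outside all the kernels of the $A_j$, and a unit vector $v\perp u$. The matrices $x_t=[u\,|\,tv\,|\,0]$ satisfy $D(x_t,x_0)=t$ for $t>0$. The nonzero squared singular values of $A_j^{1/2}x_t$ are the nonzero eigenvalues of $aa^*+t^2bb^*$, where $a=A_j^{1/2}u\ne0$ and $b=A_j^{1/2}v$. The two largest singular values are therefore $\|a\|_2+O(t^2)$ and $O(t)$, and the others vanish. Hence

$$\gamma_j^{(p)}(x_t)-\gamma_j^{(p)}(x_0)=O(t^{\min(p,2)})=o(t).$$

(ii) For generic $z\in\mathbb C^{n\times(r-1)}$, each $A_j^{1/2}z$ has the same range as $A_j$. Take a unit vector $v$ with $z^*v=0$, and put $x_t=[z\,|\,tv]$. Again $D(x_t,x_0)=t$. We have

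$$\gamma_j(x_t)=\operatorname{tr}\big(A_j^{1/2}(zz^*+t^2vv^*)A_j^{1/2}\big)^{1/2}.$$

The matrix under the square root is supported on the range of $A_j$, and at $t=0$ it is positive definite there. The square root is smooth at positive definite matrices, so $\gamma_j(x_t)-\gamma_j(x_0)=O(t^2)$.

(iii) The orbits of full rank form a manifold of dimension $2nr-r^2$, on which $\Phi$ is continuous and injective. Invariance of domain gives the claim. ∎

### A.2. Proof of Proposition 2.4

Write $\phi(y)=\phi([y\,|\,0])$ for $y\in\mathbb C^{n\times s}$. If this seminorm vanishes identically, then invariance and the triangle inequality give $\phi=0$. Otherwise $\phi(z)>0$ almost surely.

The subgradients of $\phi$ at $[z\,|\,0]$ are the matrices $g=[g_1\,|\,g_2]$ with

$$\langle g,\cdot\rangle\le\phi,\qquad \langle g_1,z\rangle=\phi(z).$$

The directional derivative $\phi_z(w)$ is the maximum of $\langle g_2,w\rangle$ over these. Thus $\tau_\phi(z)$ is the maximum of $\|g_2\|_2$, and $\phi_z$ is $\tau_\phi(z)$-Lipschitz. The subdifferential is bounded and has closed graph, so $\tau_\phi$ is upper semicontinuous and hence measurable.

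Fix $z$ with $\phi(z)>0$ and a subgradient with $\|g_2\|_2=\tau:=\tau_\phi(z)$. For any $N\in\mathbb C^{s\times(r-s)}$, the matrix $(I+NN^*)^{-1/2}[I\,|\,N]$ has orthonormal rows, so it can be completed to an element of $U(r)$. Invariance gives, for all $y\in\mathbb C^{n\times s}$,

$$\phi(y)\ge\big\langle g_1,\,y(I+NN^*)^{-1/2}\big\rangle+\big\langle g_2,\,y(I+NN^*)^{-1/2}N\big\rangle.$$

Let $\xi\in\mathbb C^{n\times s}$ be standard Gaussian. Take $y=z+t\xi$ and $N=t\lambda\,\xi^*g_2$, where $\lambda=s/\phi(z)$ and $0<t\le1$. The right side becomes

$$\phi(z)+t\big(\langle g_1,\xi\rangle+\lambda\langle g_2,z\xi^*g_2\rangle\big)+t^2\Big(\lambda\|\xi^*g_2\|_2^2-\frac{\lambda^2}2\langle g_1,z\,\xi^*g_2g_2^*\xi\rangle\Big)+O(t^3).$$

The remainder is at most $t^3$ times a polynomial in $\|\xi\|_2$, because $|(1+a)^{-1/2}-1+a/2|\le a^2$ for all $a\ge0$. The term linear in $t$ has mean zero, and $\mathbb E\,\xi^*g_2g_2^*\xi=\tau^2I_s$. Therefore

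$$\mathbb E_\xi\,\phi(z+t\xi)\ge\phi(z)+t^2\,\frac{s^2\tau^2}{2\phi(z)}+O(t^3).$$

By Jensen's inequality, the function

$$J_t(z)=t^{-2}\big(\mathbb E_\xi\,\phi(z+t\xi)^2-\phi(z)^2\big)$$

is nonnegative and satisfies $\liminf_{t\downarrow0}J_t(z)\ge s^2\tau_\phi(z)^2$.

Now let $z$ be standard Gaussian and independent of $\xi$. Then $z+t\xi$ has the law of $\sqrt{1+t^2}\,z$, so $\mathbb EJ_t(z)=\mathbb E\phi(z)^2$ for every $t$. Fatou's lemma gives (2.2). ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 3.2

(i) Each $XS_t$ is injective, so

$$\frac d{dt}\|XS_t\|_1=\langle U,XW\rangle=\tfrac12\langle U^*X+X^*U,W\rangle,\qquad U=U_{S_t}(X).$$

Since $U^*X+X^*U=X^*X+I-R_{S_t}(X)$, integration gives (3.2).

(ii) Let $X,X'\in\Omega_{1/2}$, with polar decompositions $XS=UH$ and $X'S=U'H'$. Put $\Delta=X'-X$, $N=\Delta X^\dagger U$ and $N'=\Delta X'^\dagger U'$, where $\dagger$ denotes the pseudo-inverse. Then $\|N\|_2,\|N'\|_2\le2\|\Delta\|_2$, and

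$$U'H'-UH=\Delta S=NH=N'H'. \tag{B.1}$$

Let $M=U^*U'$. Multiplying (B.1) by $U^*$ gives $MH'-H=U^*N'H'$. Multiplying it by $U'^*$ and taking adjoints gives $H'-HM=HN^*U'$. Subtracting,

$$H(M-I)+(M-I)H'=U^*N'H'-HN^*U'.$$

Use an eigenbasis of $H$ on the left and an eigenbasis of $H'$ on the right. Each entry of $M-I$ is then a convex combination of the corresponding entries of $U^*N'$ and $-N^*U'$. Hence

$$\|M-I\|_2^2\le\|U^*N'\|_2^2+\|N\|_2^2.$$

Equation (B.1) also gives $(I-UU^*)U'=(I-UU^*)N'$. Thus

$$\|U'-U\|_2^2=\|M-I\|_2^2+\|(I-UU^*)U'\|_2^2\le\|N\|_2^2+\|N'\|_2^2\le8\|\Delta\|_2^2.$$

This proves the bounds for $U_S$ and $E_S$. The bound for $R_S$ follows because $\|E_S\|_\infty\le5/2$ on $\Omega_{1/2}$.

(iii) By (3.1), we may assume $S=\operatorname{diag}(\sigma_1,\dots,\sigma_q)$. Applying (3.1) with diagonal unitaries shows that $\mathbb ER_S(X)$ is diagonal. Write $XS=UH$, so that $H^2=SX^*XS$. Jensen's inequality gives $(H^{-2})_{aa}\ge(H_{aa})^{-2}$, and therefore

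$$(U^*X)_{aa}=\frac{H_{aa}}{\sigma_a}\ge\big[\big((X^*X)^{-1}\big)_{aa}\big]^{-1/2}.$$

The quantity in brackets is the reciprocal of the squared distance from one column of $X$ to the span of the others. It has the law of $k/\Gamma$, where $\Gamma$ is a gamma variable of shape $k-q+1$ and scale 1. Its mean is $k/(k-q)$. A second use of Jensen's inequality gives

$$\mathbb E(U^*X)_{aa}\ge\sqrt{1-q/k}\ge1-q/k.$$

Hence $\mathbb ER_S(X)_{aa}=2-2\,\mathbb E(U^*X)_{aa}\le2q/k$.

(iv) Let $\mathcal N$ consist of the diagonal matrices with $\sigma_1'=1$ whose consecutive ratios $\sigma'_{a+1}/\sigma'_a$ lie in $\{i/(qk):1\le i\le qk\}$. Given $\Sigma$, choose $\Sigma'\in\mathcal N$ by rounding its consecutive ratios up. All these ratios lie in $(0,1]$, so

$$|\sigma_b/\sigma_a-\sigma_b'/\sigma_a'|\le1/k\qquad(a<b).$$

For $t\in[0,1]$, let $\Sigma_t=\Sigma^{1-t}\Sigma'^{\,t}$, with entries $\sigma_a(t)$. Each ratio $\sigma_b(t)/\sigma_a(t)$ lies between its values at the endpoints.

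Let $X\in\Omega_{1/4}$, $U=U_\Sigma(X)$ and $T=U^*X$. Then $X=UT$, and $T\Sigma$ is positive definite. In particular, $T_{ba}=\overline{T_{ab}}\,\sigma_b/\sigma_a$. Define $T_t$ to agree with $T$ on and above the diagonal, with

$$(T_t)_{ba}=\overline{T_{ab}}\;\sigma_b(t)/\sigma_a(t)\qquad(a<b).$$

Then $T_0=T$, the matrix $T_t\Sigma_t$ is Hermitian, and

$$\|T_t-T\|_2\le\frac{\|T\|_2}k\le\frac{5\sqrt q}{4k}\le\frac14.$$

Thus $UT_t\in\Omega_{1/2}$ and $T_t$ is invertible for all $t$. By continuity, $T_1\Sigma'$ is positive definite, which means that $U_{\Sigma'}(UT_1)=U$. Part (ii) now gives

$$\|U_{\Sigma'}(X)-U_\Sigma(X)\|_2\le3\|T-T_1\|_2\le4\sqrt q/k.$$

The claim follows from $\|E_\Sigma(X)\|_\infty+\|E_{\Sigma'}(X)\|_\infty\le5$. ∎

### B.2. Proof of Theorem 3.3

Append $q$ independent standard Gaussian columns to $G$ to obtain $\tilde G$, and regard $\mathbb C^n$ as a subspace of $\mathbb C^{n+q}$. Call a smooth path $Z:[0,1]\to\operatorname{St}(n+q,q)$ *horizontal of speed at most $b$* if $Z^*\dot Z=0$ and $\|\dot Z\|_\infty\le b$.

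Along such a path, $\tilde GZ(t)$ and $\tilde G\dot Z(t)$ are independent for each $t$. For smooth $\Psi$ and real $\lambda$, Jensen's inequality and conditioning on $\tilde GZ(t)$ give, as in the Maurey–Pisier argument [17],

$$\mathbb E\,e^{\lambda(\Psi(\tilde GZ(1))-\Psi(\tilde GZ(0)))}\le\int_0^1\mathbb E\,e^{\lambda\langle\nabla\Psi(\tilde GZ),\,\tilde G\dot Z\rangle}\,dt\le e^{\lambda^2b^2/4}. \tag{B.2}$$

By mollification, the resulting bound holds for every 1-Lipschitz $\Psi$.

Let $V,V'\in\operatorname{St}(n,q)$ and $\delta=\|V-V'\|_\infty\le2$. We join them by two horizontal paths.

*Moving the subspace.* Take a singular value decomposition $V^*V'=P(\cos\Theta)Q^*$, where $\Theta$ is diagonal with entries in $[0,\pi/2]$. Then

$$V'Q=VP\cos\Theta+Y\sin\Theta.$$

Here $V^*Y=0$, the columns of $Y$ belonging to nonzero angles are orthonormal, and its other columns are zero. We have $\|\sin\Theta\|_\infty=\|(I-VV^*)V'\|_\infty\le\delta$. The path

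$$t\mapsto(VP\cos t\Theta+Y\sin t\Theta)Q^*$$

is therefore horizontal of speed at most $\pi\delta/2$. It joins $VO$ to $V'$, where $O=PQ^*$. Consequently $\|O-I\|_\infty\le3\delta$, and we can write

$$O=O_1\operatorname{diag}(e^{i\varphi_a})O_1^*,\qquad O_1\in U(q),\qquad|\varphi_a|\le\min(\pi,5\delta).$$

*Changing the basis.* For $|\varphi|\le\pi$, put

$$\omega=\sqrt{|\varphi|(2\pi-|\varphi|)},\qquad L_\varphi=\begin{pmatrix}0&\omega\\ \omega&2\varphi-2\pi\operatorname{sgn}\varphi\end{pmatrix},\qquad \zeta_\varphi(t)=e^{itL_\varphi}e_1.$$

The eigenvalues of $L_\varphi$ are $\varphi$ and $\varphi-2\pi\operatorname{sgn}\varphi$, so $\zeta_\varphi(1)=e^{i\varphi}e_1$. Moreover, $\zeta_\varphi^*\dot\zeta_\varphi=0$ and $\|\dot\zeta_\varphi\|_2=\omega$.

Let the $a$th column of $Z_0(t)$ be $\zeta_{\varphi_a}(t)$, placed in the plane with orthonormal basis $VO_1e_a,\ e_{n+a}$. These planes are mutually orthogonal. Hence $Z_0(t)O_1^*$ is a horizontal path from $V$ to $VO$ of speed at most $\sqrt{10\pi\delta}$.

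*Chaining.* Applying (B.2) to both paths shows that $\Psi(GV)-\Psi(GV')$ has subgaussian norm at most $C\varrho(V,V')$, where $\varrho(V,V')=\|V-V'\|_\infty^{1/2}$. In the metric $\varrho$, the Stiefel manifold has diameter $\sqrt2$ and covering numbers $N(\eta)\le(1+2/\eta^2)^{2nq}$. Dudley's inequality in tail form [22, Theorem 8.1.6] gives, with probability at least $1-2e^{-u^2}$,

$$\sup_{V,V'}|\Psi(GV)-\Psi(GV')|\le C\Big(\int_0^{\sqrt2}\sqrt{\log N(\eta)}\,d\eta+u\Big)\le C(\sqrt{nq}+u).$$

The mean $\mathbb E\Psi(GV)$ does not depend on $V$. Gaussian concentration at one fixed $V'$ completes the proof. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 4.1

Assume $\kappa(\Phi)<\infty$, and define

$$\phi_j(x)=\lim_{t\downarrow0}\frac{\Phi_j(tx)-\Phi_j(0)}t.$$

These functions are sublinear and $U(r)$-invariant, so they are seminorms. Since $D$ is homogeneous,

$$A_\Phi D(x,y)^2\le\sum_j\big(\phi_j(x)-\phi_j(y)\big)^2\le B_\Phi D(x,y)^2. \tag{C.1}$$

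Fix $z\in\mathbb C^{n\times s}$ of rank $s$. Let $\mathcal Z=\{w\in\mathbb C^{n\times(r-s)}:z^*w=0\}$, and let $\psi_j$ be the restriction of $(\phi_j)_z$ to $\mathcal Z$. For $w,w'\in\mathcal Z$ and $t>0$, the formula for $D$ gives $D([z\,|\,tw],[z\,|\,tw'])=tD(w,w')$. Letting $t\downarrow0$ in (C.1), we obtain

$$A_\Phi D(w,w')^2\le\sum_j\big(\psi_j(w)-\psi_j(w')\big)^2.$$

By Rademacher's theorem, all the $\psi_j$ are differentiable at some $w\in\mathcal Z$ of rank $r-s$. As noted in A.2, $\|\nabla\psi_j(w)\|_2\le\tau_{\phi_j}(z)$.

The space of $v\in\mathcal Z$ for which $w^*v$ is Hermitian has real dimension

$$d=2(n-s)(r-s)-(r-s)^2=(r-s)(2n-r-s).$$

For such $v$ and small $t$, the matrix $w^*(w+tv)$ is positive definite, so $D(w,w+tv)=|t|\,\|v\|_2$. It follows that $A_\Phi\|v\|_2^2\le\sum_j\langle\nabla\psi_j(w),v\rangle^2$. Summing over an orthonormal basis of this space gives

$$d\,A_\Phi\le\sum_j\tau_{\phi_j}(z)^2.$$

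Now take $z$ standard Gaussian. Proposition 2.4, followed by (C.1) with $y=0$, gives

$$s^2d\,A_\Phi\le\sum_j\mathbb E\,\phi_j([z\,|\,0])^2\le B_\Phi\,\mathbb E\|z\|_2^2=ns\,B_\Phi.$$

This is (4.1).

For $r\ge2$, take $s=\lfloor r/2\rfloor$ and put $a=s/r\in[1/3,1/2]$. Since $(2n-r-s)/n\ge1-a$, we get $\kappa(\Phi)^2\ge a(1-a)^2r^2\ge r^2/8$. For $r=1$, the bound follows from $\kappa(\Phi)\ge1$. ∎

### C.2. Proof of Theorem 4.2

In this proof $c$ and $C$ do not depend on $K$, which is taken sufficiently large. Put

$$q=\min(n,2r),\qquad \varepsilon=K^{-1/2},\qquad \mu=\sqrt{m/k},\qquad \ell=\lfloor m/2\rfloor.$$

Then $q/k\le2\varepsilon^2$. Let $G\in\mathbb C^{mk\times n}$ be the vertical stack of the $G_j$. Let $X,X'\in\mathbb C^{k\times q}$ be independent, with $\sqrt k\,X$ and $\sqrt k\,X'$ standard Gaussian. For fixed $V\in\operatorname{St}(n,q)$, the blocks $G_jV$ of $GV$ are independent copies of $X$.

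Assume $m\ge Knq$. Theorem 3.3 with $u=\varepsilon\sqrt m$ shows that every 30-Lipschitz function $\Psi$ on $\mathbb C^{mk\times q}$ satisfies

$$\mathbb P\Big\{\sup_V|\Psi(GV)-\mathbb E\Psi(GV)|>C\varepsilon\mu\Big\}\le4e^{-m/K}. \tag{C.2}$$

We also use the standard singular value estimates

$$\mathbb P\{\|G\|_\infty>2\sqrt m\}\le4e^{-m/K},\qquad \mathbb P\{h(X)>1/8\}\le4e^{-ck}\le C\varepsilon^2. \tag{C.3}$$

Both follow from the one-column case of Theorem 3.3, applied to the Euclidean norm.

**Step 1. The upper bound.** For every $U\in U(r)$,

$$|\gamma_j(x)-\gamma_j(y)|\le\|G_j(x-yU)\|_1\le\sqrt r\,\|G_j(x-yU)\|_2.$$

On the event $\|G\|_\infty\le2\sqrt m$, summing the squares and minimizing over $U$ gives the upper bound in (4.2).

**Step 2. Variance of the remainder.** By Kirszbraun's theorem, the restriction of $X\mapsto X^*X$ to $\Omega_{1/2}$ extends to a 3-Lipschitz map $F_0:\mathbb C^{k\times q}\to\operatorname{Sym}(\mathbb C^q)$. For each $\Sigma$ in the set $\mathcal N$ of Proposition 3.2(iv), the restriction of $R_\Sigma$ to $\Omega_{1/2}$ likewise extends to a 20-Lipschitz map $F_\Sigma$.

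Let $W$ be Hermitian with $\|W\|_2=1$. On the open set $\{h<1/2\}$ we have $\langle F_\Sigma,W\rangle=\langle E_\Sigma,E_\Sigma W\rangle$. By Proposition 3.2(ii), the gradient of this function has norm at most $8\|E_\Sigma W\|_2$ there. By Proposition 3.2(iii), $\mathbb E\|E_\Sigma(X)W\|_2^2\le2q/k$. The Gaussian Poincaré inequality and (C.3) therefore give

$$\operatorname{Var}\langle F_\Sigma(X),W\rangle\le\frac1{2k}\Big(\frac{128\,q}k+400\,\mathbb P\{h(X)\ge1/2\}\Big)\le\frac{C\varepsilon^2}k.$$

The same inequality gives $\operatorname{Var}\langle F_0(X),W\rangle\le9/(2k)$.

For a stack $\mathbf X$ of $k\times q$ blocks $X_1,\dots,X_m$, and for $F=F_0$ or $F=F_\Sigma$, define

$$\Psi_{F,W}(\mathbf X)=\Big(\sum_{i=1}^\ell\langle F(X_{2i-1})-F(X_{2i}),W\rangle^2\Big)^{1/2}.$$

Pairing the measurements removes their common mean, as in [11]. The function $\Psi_{F,W}$ is a seminorm in $W$. For unit $W$ it is 30-Lipschitz in $\mathbf X$, and the variance bounds give

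$$\mathbb E\Psi_{F_0,W}(GV)\le C\mu,\qquad \mathbb E\Psi_{F_\Sigma,W}(GV)\le C\varepsilon\mu. \tag{C.4}$$

**Step 3. The linear term on well conditioned blocks.** Put $\chi=\max(1/4-h,0)$. For unit $W$, define

$$\xi_W(X,X')=\min\big\{|\langle F_0(X)-F_0(X'),W\rangle|,\ \chi(X),\ \chi(X')\big\},$$

$$\Xi_W(\mathbf X)=\Big(\sum_{i=1}^\ell\xi_W(X_{2i-1},X_{2i})^2\Big)^{1/2}.$$

The function $\Xi_W$ is 30-Lipschitz, and

$$|\Xi_W-\Xi_{W'}|\le\Psi_{F_0,W-W'}. \tag{C.5}$$

Let $w_a$ be the eigenvalues of $W$. The variable $Y=\langle X^*X-X'^*X',W\rangle$ has the law of

$$\frac1k\sum_{a\le q,\ b\le k}w_aL_{ab},$$

where the $L_{ab}$ are independent, and each is the difference of two independent standard exponential variables. These are symmetric, with second moment 2 and fourth moment 24. Thus $\mathbb EY^2=2/k$ and $\mathbb EY^4\le6(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\mathbb P\{|Y|\ge k^{-1/2}\}\ge1/24$.

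For large $K$ we have $k^{-1/2}\le1/8$, and (C.3) then gives $\mathbb P\{\xi_W(X,X')\ge k^{-1/2}\}\ge1/25$. By Cauchy–Schwarz and $\ell\ge m/4$,

$$\mathbb E\,\Xi_W(GV)\ge\sqrt\ell\;\mathbb E\,\xi_W(X,X')\ge\mu/50. \tag{C.6}$$

**Step 4. The good event.** Let $\mathcal W$ be an $\varepsilon$-net of the unit sphere of $\operatorname{Sym}(\mathbb C^q)$ with at most $(3/\varepsilon)^{q^2}$ elements. Apply (C.2) to $\Xi_W$, $\Psi_{F_0,W}$ and $\Psi_{F_\Sigma,W}$ for all $W\in\mathcal W$ and $\Sigma\in\mathcal N$. Require also that $\|G\|_\infty\le2\sqrt m$.

Since $|\mathcal N|\le(Kq^2)^q$, the total probability of failure is at most $\exp(Cq^2\log K-m/K)$. Because $q^2\le2nr$, this is at most $e^{-m/(2K)}$ when $m\ge K'nr$ and $K'$ is large enough in terms of $K$.

On the good event, every $V\in\operatorname{St}(n,q)$, every $\Sigma\in\mathcal N$ and every unit $W$ satisfy

$$\Psi_{F_0,W}(GV)\le C\mu,\qquad \Psi_{F_\Sigma,W}(GV)\le C\varepsilon\mu,\qquad \Xi_W(GV)\ge\Big(\frac1{50}-C\varepsilon\Big)\mu. \tag{C.7}$$

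For $W\in\mathcal W$, these bounds follow from (C.4) and (C.6). The first two extend to the whole sphere because the supremum of a seminorm is at most $(1-\varepsilon)^{-1}$ times its maximum on the net. The third then extends by (C.5).

**Step 5. The lower bound.** Work on the good event. Given $x$ and $y$, choose $V\in\operatorname{St}(n,q)$ whose range contains the ranges of both. Put

$$X_j=G_jV,\qquad S_1=V^*\theta(x)V,\qquad S_0=V^*\theta(y)V,\qquad W=S_1-S_0.$$

Then $\|W\|_2=\|\theta(x)-\theta(y)\|_2$, and $\gamma_j(x)-\gamma_j(y)$ equals

$$\delta_j:=\|X_jS_1\|_1-\|X_jS_0\|_1.$$

It suffices to prove $\|\delta\|_2\ge\mu\|W\|_2/200$ for all positive semidefinite $q\times q$ matrices $S_0,S_1$. By continuity and homogeneity, we may assume that both are positive definite and that $\|W\|_2=1$.

Let $\mathcal I$ be the set of $i\le\ell$ for which $X_{2i-1}$ and $X_{2i}$ both lie in $\Omega_{1/4}$. For $i\in\mathcal I$, identity (3.2) gives

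$$2(\delta_{2i-1}-\delta_{2i})=\langle F_0(X_{2i-1})-F_0(X_{2i}),W\rangle-\int_0^1\langle R_{S_t}(X_{2i-1})-R_{S_t}(X_{2i}),W\rangle\,dt. \tag{C.8}$$

The terms of $\Xi_W(GV)$ with $i\notin\mathcal I$ vanish. So the first term on the right of (C.8) has $\ell^2(\mathcal I)$ norm at least $\Xi_W(GV)$.

For the second term, fix $t$ and write $S_t=O\Sigma O^*$, where $\Sigma$ is diagonal and nonincreasing. Choose $\Sigma'\in\mathcal N$ as in Proposition 3.2(iv). By (3.1) and (C.7), the $\ell^2(\mathcal I)$ norm of the integrand is at most

$$\Psi_{F_{\Sigma'},\,O^*WO}(GVO)+\frac{40\sqrt{q\ell}}k\le C\varepsilon\mu.$$

Minkowski's inequality gives the same bound for the integral.

The left side of (C.8) has $\ell^2(\mathcal I)$ norm at most $2\sqrt2\,\|\delta\|_2$. Hence

$$\|\delta\|_2\ge\frac1{2\sqrt2}\Big(\frac1{50}-C\varepsilon\Big)\mu\ge\frac\mu{200}$$

once $K$ is a sufficiently large absolute constant. This proves (4.2). By (2.1), $\kappa(\gamma)\le400\sqrt{kr}=400\sqrt K\,r$. ∎

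### C.3. Proof of Theorem 4.4

(i) Let $X_j=(I+2tH_j)^{1/2}$, and use Proposition 3.2 with $k=q=n$. We have $X_j\in\Omega_{1/2}$ and $\|X_j-I\|_2\le2t\|H_j\|_2$. Since $E_S(I)=0$, part (ii) of that proposition gives, for every positive definite $S$,

$$\|R_S(X_j)\|_2\le\|E_S(X_j)\|_2^2\le64t^2\|H_j\|_2^2.$$

Put $W=\theta(x)-\theta(y)$, so that $\gamma_{m+1}(x)-\gamma_{m+1}(y)=\operatorname{tr}W$. Apply (3.2) with $S_1=\theta(x)+\delta I$ and $S_0=\theta(y)+\delta I$, and let $\delta\downarrow0$. This gives

$$\big|\Lambda_t(x)_j-\Lambda_t(y)_j-\langle H_j,W\rangle\big|\le32t\|H_j\|_2^2\,\|W\|_2.$$

The matrix $W$ is a difference of positive semidefinite matrices of rank at most $r$. The triangle inequality and the definitions of $a_0$ and $b_0$ now give (i).

(ii) Let the $H_j$ be independent standard Gaussian vectors of the real Euclidean space $\operatorname{Sym}(\mathbb C^n)$. Let $\mathcal T$ be the set of Hermitian matrices of unit norm and rank at most $2r$. The matrix deviation inequality [22, Theorem 9.1.1] gives

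$$\mathbb E\sup_{W\in\mathcal T}\Big|\Big(\sum_j\langle H_j,W\rangle^2\Big)^{1/2}-\sqrt m\Big|\le C\,\mathbb E\sup_{W\in\mathcal T}|\langle H_1,W\rangle|\le C\sqrt{2r}\;\mathbb E\|H_1\|_\infty\le C\sqrt{nr}.$$

For a suitable $m\le C\varepsilon^{-2}nr$, some realization therefore has $a_0>0$ and $\sqrt{b_0/a_0}\le1+\varepsilon/2$. By (i) and (2.1),

$$\kappa(\Lambda_t)\le\sqrt2\;\frac{\sqrt{b_0}+\eta}{\sqrt{a_0}-\eta}\le\sqrt2+\varepsilon$$

for all sufficiently small $t$. ∎
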